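# Filtering Without Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies nonlinear state-space models that are observed without error and whose state may be infinite-dimensional, such as heterogeneous agent models driven by a few aggregate shocks. These models have neither measurement densities nor transition densities, and their filtering recursion can be explosive. The main result is that the stationary filter nevertheless forgets old data exponentially fast, provided the model is smooth, stable, and satisfies the nonlinear counterpart of a positive spectral density. No invertibility condition is needed. As consequences: (1) the filter can be computed from simulations alone, with an error that is polynomially small in computing power, uniformly in time, (2) the likelihood can be computed to any accuracy at polynomial cost, (3) smoothly parametrized models are locally asymptotically normal and can be estimated efficiently by simulation.

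## 1 Introduction

A solved dynamic economic model typically takes the form

$$x_t=F(x_{t-1},\varepsilon_t),\qquad y_t=h(x_t). \tag{1}$$

The state $x_t$ may contain a whole cross-sectional distribution, while the shocks $\varepsilon_t\in\mathbb R^p$ and the observables $y_t\in\mathbb R^d$ are few. We want the nonlinear filter $\mu_t=q(dx_t|y_{1:t})$ and the likelihood, and all we can do is simulate.

Connault (2018) proposed kernel filtering with this situation in mind. His time-uniform error bound, however, assumes a measurement density and a geometric contraction of the exact filter. His sufficient condition for contraction is a two-sided bound on the transition kernel. These ingredients are missing from (1). The observation is a deterministic function of the state, and with finitely many shocks the transition kernels from two infinite-dimensional states are typically mutually singular at every horizon.

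Two linear examples with $x_t=(\varepsilon_t,\varepsilon_{t-1})$ show what can go wrong.

- If $y_t=\varepsilon_t-2\varepsilon_{t-1}$, two filters started from different values of $\varepsilon_0$ move apart like $2^t$. No proof based on contraction of the filter can cover this model.
- If $y_t=\varepsilon_t-\varepsilon_{t-1}$, the infinite past reveals $\varepsilon_0$, but the variance of $\varepsilon_0$ given $y_{-m:0}$ is $1/(m+2)$. Forgetting is slow, although the state is independent of its past after two periods.

The second model has a zero in its spectral density and the first does not. This paper shows that the same distinction works for nonlinear models. Theorem 1 states that if the linearizations of a smooth, stable model are uniformly nondegenerate, then data more than $m$ periods away have an effect of order $e^{-cm}$ on the stationary filter. The nonlinearity need not be small, and the shocks need not be recoverable from the data.

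Theorem 2 deduces polynomial, time-uniform error bounds for two simulation-only filters, and an error bound for the corresponding log-likelihoods. Theorem 3 deduces local asymptotic normality and efficient simulation-based estimation. Likelihood-based estimation was left for future work in Connault (2018).

The key step is an exact change of variables. Draw artificial noise $\eta$ and move the shocks from $\varepsilon$ to a new path $z$ that produces the observables $y-\eta$. In terms of $z$, the original data have measurement error. The pair $(z,y)$ has a positive density with exponentially decaying interactions across dates, and two draws from its conditional distribution can be cut and spliced.

The results have limits. The bounds hold on average over data generated by the stationary model. The exponents depend on the model and are not optimized, and the algorithms are chosen for their simple analysis rather than their speed. Nondegeneracy is required along all shock paths.

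Exponential forgetting is known under positive measurement densities and global or local minorization of the transition kernel, see Atar and Zeitouni (1997), Del Moral and Guionnet (2001) and Douc et al. (2009). Tong and van Handel (2014) prove stability for infinite-dimensional signals, without a rate and with nondegenerate observations. Whiteley (2021) obtains dimension-free rates for linear signals with log-concave likelihoods. Without measurement error, ergodicity of the signal does not imply stability (Kaijser, 1975); see Chigansky and van Handel (2010) for discrete state spaces. For linear Gaussian models, Theorem 1 is classical prediction theory (Baxter, 1962). I am not aware of an earlier counterpart for general nonlinear models of the form (1). Recent time-uniform analyses of simulation-based filters, such as Al-Jarrah et al. (2025), take filter stability as an assumption.

The proof borrows the covering vector fields of Malliavin calculus (Nualart, 2006), the decay estimate of Combes and Thomas (1973), random-bond representations of Gibbs measures (Edwards and Sokal, 1988; Berbee, 1989), and the two-copy exchange argument of van den Berg (1993).

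## 2 Window Kernel Filtering

This section describes a two-stage algorithm in the spirit of Connault (2018): all simulations are run before the data are seen. Section 3 describes an online variant. Assumptions and guarantees are in section 4.

Throughout, the $\varepsilon_t$ are independent standard Gaussian vectors and $(x_t,y_t)$ is the stationary solution of (1). Let $k$ be a kernel on the state space with $k(x,x)\le1$, let $H$ be its reproducing kernel Hilbert space, and write $k_x=k(x,\cdot)$. A measure $\mu$ is identified with its embedding $\int k_x\,\mu(dx)\in H$.

The algorithm approximates the conditional distribution of the state given a window $v\in\mathbb R^{jd}$ of the last $j\le m$ observations. It compares $v$ with simulated windows through random Fourier features (Rahimi and Recht, 2007). Frequencies are drawn from an $\ell^1$ ball of radius $L$, whose volume is at most $e^{2L}$ in every dimension.

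```
tuning parameters: n, m, L

for i=1:n
  (x[i,1:m], y[i,1:m]) = an independent stationary path
  for j=1:m
    λ[i,j] = a uniform draw from {λ in R^(jd) : |λ|_1 ≤ L}
  end
end
```

Algorithm 1: window kernel filtering. Pre-data stage.

```
input: a window v of j ≤ m observations

for i=1:n
  w[i] = (L/π)^(jd) / (jd)! * cos(λ[i,j]' * (v - y[i,1:j])) / n
end
return points x[1:n,j], weights w
```

Algorithm 1: window kernel filtering. Post-data stage.

From the returned points $x^i$ and weights $w_i$, form $\hat q_j(v)=\sum_iw_i$ and $\hat g_j(v)=\sum_iw_ik_{x^i}$. The first estimates the density $q_j$ of $y_{1:j}$. With $j=\min(t,m)$ and $v=y_{t-j+1:t}$, the approximate filter is the signed measure

$$\hat\mu_t=\frac{\hat g_j(v)}{\max\left(\hat q_j(v),\|\hat g_j(v)\|_H\right)},$$

where $0/0=0$. With the same $j$ and $\hat q_0=1$, the approximate log-likelihood is

$$\hat\ell_T=\sum_{t=1}^T\log\frac{\hat q_j(y_{t-j+1:t})}{\hat q_{j-1}(y_{t-j+1:t-1})}.$$

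## 3 Online Variant: Window Particle Filtering

Our guarantee for Algorithm 1 requires an analytic model. Three derivatives are enough if we may simulate after seeing the data. Algorithm 2 is the kernel-weighted particle filter of Del Moral et al. (2001) and Jasra et al. (2012), restarted on each window. Only its guarantee is new. Write $\mathcal N_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$.

```
tuning parameters: n, m, σ
input: a window v of j ≤ m observations

x[1:n] = independent stationary draws
Z = 1
for s=1:j
  w[i] = N_σ(v[s] - h(x[i])), for i=1:n
  if s < j
    Z = Z * mean(w)
    resample x[1:n] independently, proportionally to w
    x[i] = F(x[i], randn(p)), for i=1:n
  end
end
return points x[1:n], weights Z * w / n
```

Algorithm 2: window particle filtering.

The outputs $\hat\mu_t$ and $\hat\ell_T$ are formed as in section 2, and $\hat\mu_t$ is now a probability measure. Each period costs $O(nm)$ simulations.

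## 4 Theory: forgetting and its consequences

Section 4.1 builds the change of variables, section 4.2 proves the main theorem, and section 4.3 states its consequences. We begin with assumptions and notation.

The state space $E$ is a closed convex subset of a separable Banach space. The maps $F$ and $h$ are defined on open neighborhoods of $E\times\mathbb R^p$ and $E$, and $F(E\times\mathbb R^p)\subset E$. Write $F_e=F(\cdot,e)$.

**(A1)** $F$ and $h$ are three times continuously differentiable. Their derivatives of orders one to three are bounded on $E\times\mathbb R^p$ and $E$.

**(A2)** There are $C_0$ and $\rho<1$ such that $\|D(F_{e_j}\circ\dots\circ F_{e_1})(x)\|\le C_0\rho^j$ for all $j$, all $x\in E$ and all $e_1,\dots,e_j$.

Let $\Omega$ be the set of two-sided shock sequences that grow at most linearly. It carries the Gaussian law $\gamma$ of $\varepsilon$. For $\varepsilon\in\Omega$, the limit

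$$X_t(\varepsilon)=\lim_{j\to\infty}F_{\varepsilon_t}\circ\dots\circ F_{\varepsilon_{t-j}}(x)$$

exists, does not depend on $x$, and satisfies $\|X_t(\varepsilon)-X_t(\tilde\varepsilon)\|\le C\sum_{s\le t}\rho^{t-s}|\varepsilon_s-\tilde\varepsilon_s|$. Put $Y_t=h\circ X_t$. The stationary solution is $x_t=X_t(\varepsilon)$, $y_t=Y_t(\varepsilon)$.

The matrix $J_{ts}(\varepsilon)=\partial Y_t/\partial\varepsilon_s$ is the sequence-space Jacobian of Auclert et al. (2021), evaluated along a general path.

**(A3)** There is $\kappa>0$ such that, for all $\varepsilon\in\Omega$ and all finitely supported sequences $v_t\in\mathbb R^d$,

$$\sum_s\Big|\sum_tJ_{ts}(\varepsilon)^\top v_t\Big|^2\ge\kappa\sum_t|v_t|^2.$$

Equivalently, in the linearized model every square-summable path of observables $\delta y$ is produced by some shocks with $\|\delta\varepsilon\|_{\ell^2}\le\kappa^{-1/2}\|\delta y\|_{\ell^2}$. These shocks may anticipate $\delta y$. For a linear model, (A3) says that the spectral density is positive definite at every frequency. It holds automatically when the shocks include additive Gaussian measurement errors.

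The letters $C,c$ denote positive constants that may change from line to line. They depend only on $p$, $d$, the constants in the assumptions and bounds on $\|X_0(0)\|$ and $|Y_0(0)|$. They never depend on dates or window lengths. We write $|\cdot|_1$ for the sum of absolute values of all coordinates, $\|w\|_\infty=\sup_t|w_t|$, and $W_2$ for the quadratic Wasserstein distance.

An array indexed by several dates is *localized* if its entries are bounded by $Ce^{-cD}$, where $D$ is the largest distance between those dates, uniformly on $\Omega$.

### 4.1 Hidden measurement error

Fix a finite interval $\Lambda$ of dates. The lemmas are proved in section 6.

**Lemma 1: A localized right inverse**

*The partial derivatives of $X_t$ and $Y_t$ of orders one to three are localized. There is $r_0$, independent of $\Lambda$, such that with $S=[\min\Lambda-r_0,\max\Lambda]$ the matrix $J=(J_{ts})_{t\in\Lambda,s\in S}$ satisfies $JJ^\top\ge\kappa/2$. Its right inverse $Q=J^\top(JJ^\top)^{-1}$ is localized, and so are the partial derivatives of $Q$ of orders one and two.*

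For $w\in(\mathbb R^d)^\Lambda$, let $R_\tau(z,w)$ be the flow of the vector field $Q(\cdot)w$ at time $\tau\in[0,1]$, started from $z\in\Omega$. Only the coordinates in $S$ move. Define

$$b_t(z)=\sum_{s\in S}\left(Q_{st}(z)^\top z_s-\operatorname{div}_{z_s}Q_{st}(z)\right)\in\mathbb R^d,$$

where the divergence is taken column by column.

**Lemma 2: Steering the observables**

*(i) $Y_\Lambda(R_1(z,w))=Y_\Lambda(z)+w$, and $|R_\tau(z,w)_s-z_s|\le C\sum_te^{-c|s-t|}|w_t|$.*

*(ii) If $\varepsilon\sim\gamma$, the law of $R_\tau(\varepsilon,-w)$ has the following density with respect to $\gamma$:*

$$\pi_\tau(z,w)=\exp\Big(-\int_0^\tau\sum_{t\in\Lambda}w_t^\top b_t(R_{\tau'}(z,w))\,d\tau'\Big).$$

*Moreover $\int|\pi_1(z,w)-1|\,\gamma(dz)\le C|w|_1$.*

*(iii) For any fixed value of the shocks outside $S$, $y_\Lambda$ has a density bounded by $C^{|\Lambda|}$.*

Now draw a standard Gaussian vector $\eta=(\eta_t)_{t\in\Lambda}$ independently of $\varepsilon$, and put $z=R_1(\varepsilon,-\eta)$. By Lemma 2,

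$$y_t=Y_t(z)+\eta_t,\qquad t\in\Lambda.$$

The data are unchanged, but they now look like noisy observations of $z$. The noise $\eta$ is not independent of $z$, and the next lemma controls the dependence.

Let $\omega_t=(z_t,y_t)$ for $t\in\Lambda$ and $\omega_t=(z_t,0)$ otherwise. Both $\eta=y_\Lambda-Y_\Lambda(z)$ and $\varepsilon=R_1(z,\eta)$ are functions of $\omega$. So are

$$\xi(\omega)=X_0(R_1(z,\eta))\qquad\text{and}\qquad u_t(\omega)=\tfrac12|\eta_t|^2+\eta_t^\top\int_0^1b_t(R_\tau(z,\eta))\,d\tau,$$

and $x_0=\xi(\omega)$. Let $\omega^{t,r}$ equal $\omega$ on $[t-r,t+r]$ and zero elsewhere. For $r\ge1$, put $U_{t,r}=u_t(\omega^{t,r})-u_t(\omega^{t,r-1})$.

**Lemma 3: A positive density with decaying interactions**

*(i) The density of $\omega$ with respect to $\gamma(dz)\,dy_\Lambda$ is proportional to $\exp(-\sum_{t\in\Lambda}u_t(\omega))$.*

*(ii) As $r\to\infty$, $u_t(\omega^{t,r})\to u_t(\omega)$ and $\xi(\omega^{0,r})\to\xi(\omega)$. Furthermore $|U_{t,r}|\le V_{t,r}$ and $\|\xi(\omega^{0,r})-\xi(\omega^{0,r-1})\|\le V_{0,r}$, where*

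$$V_{t,r}=Ce^{-cr}\sum_{|s-t|\le r}e^{C|\omega_s|}.$$

*(iii) Let $\zeta_s=|\varepsilon_s|+|\eta_s|$, with $\eta_s=0$ outside $\Lambda$. Then, with new constants,*

$$2V_{t,r}\le\sum_{s\in\mathbb Z}\nu_{t,r,s},\qquad\nu_{t,r,s}=Ce^{C\zeta_s}e^{-c(r+|t-s|)}.$$

*In particular $\|V_{t,r}\|_{L^2}\le Ce^{-cr}$.*

### 4.2 Exponential forgetting

Call each pair $(t,r)$ with $t\in\Lambda$ and $r\ge1$ a *bond*, and identify it with the interval $[t-r,t+r]$. Given $\omega$, declare the bonds *open* independently, with probabilities $1-e^{U_{t,r}-V_{t,r}}$. By Lemma 3, $\sum V_{t,r}<\infty$ almost surely, so the set $\mathcal B$ of open bonds is finite. The joint density of $(\omega,\mathcal B)$ is

$$f(\omega,\mathcal B)\propto\exp\Big(-\sum_tu_t(\omega^{t,0})-\sum_{t,r}V_{t,r}\Big)\prod_{(t,r)\in\mathcal B}\left(e^{V_{t,r}-U_{t,r}}-1\right). \tag{2}$$

Each $V_{t,r}$ is a sum of functions of single dates. Hence the first factor in (2) is a product over dates, and different dates interact only through open bonds.

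**Lemma 4: Common cuts**

*Let $(\omega,\mathcal B)$ and $(\omega',\mathcal B')$ be conditionally independent copies given $y_A$, for some $A\subset\Lambda$. Call a date a common cut if it lies in no open bond of either copy. Any interval of $N$ dates contains a common cut with probability at least $1-Ce^{-cN}$.*

We can now state and prove the main result.

**Theorem 1: Exponential forgetting without measurement error**

*Assume (A1–3). There are $C,c>0$ such that for every set of dates $I\subset\mathbb Z$ and every $m\ge0$, with $I_m=I\cap[-m,m]$:*

$$\text{(i)}\qquad\mathbb E\,W_2\big(q(dx_0|y_I),\,q(dx_0|y_{I_m})\big)^2\le Ce^{-cm},$$

$$\text{(ii)}\qquad\mathbb E\,\big\|q(dy_0|y_I)-q(dy_0|y_{I_m})\big\|_{TV}\le Ce^{-cm}.$$

*Proof.* It is enough to treat finite $I$. The general case follows from martingale convergence, weak lower semicontinuity of both distances, and Fatou's lemma. We may also take $m\ge4$. Choose $\Lambda\supset I\cup\{0\}$.

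Let $(\omega,\mathcal B)$ and $(\omega',\mathcal B')$ be conditionally independent copies given $y_{I_m}$. Their joint density is

$$f(\omega,\mathcal B)\,f(\omega',\mathcal B')\,/\,q(y_{I_m}) \tag{3}$$

with respect to a product measure in which the shared coordinates $y_{I_m}$ appear once.

Let $\mathcal E$ be the event that both $[-m,-m/2)$ and $[m/2,m]$ contain a common cut. By Lemma 4, $\mathbb P(\mathcal E^c)\le Ce^{-cm}$. On $\mathcal E$, let $t_-$ and $t_+$ be the first common cuts in these two intervals. Exchange between the two copies all coordinates and all open bonds in $(t_-,t_+]$. Outside $\mathcal E$, do nothing.

This operation preserves the law of the pair. Indeed, it leaves $\mathcal B\cup\mathcal B'$ unchanged, and therefore also $\mathcal E$, $t_-$ and $t_+$. For each value of $(t_-,t_+)$ it preserves the reference measure. Since every open bond lies entirely inside or entirely outside $(t_-,t_+]$, it only permutes the factors of (3).

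Let $\omega''$ be the first copy after the exchange. It has the law of $\omega$. It also has the same observations $y_I$ as $\omega$, because the exchanged dates lie in $[-m,m]$, where the two copies share their observations in $I$. Conditionally on these observations $y_I$, therefore,

$$\omega''\sim q(d\omega|y_I)\qquad\text{and}\qquad\omega'\sim q(d\omega|y_{I_m}).$$

On $\mathcal E$, $\omega''$ and $\omega'$ agree on $[-m/2,m/2]$. In particular $y_0''=y_0'$, which proves (ii).

For (i), put $r=\lfloor m/2\rfloor$. Lemma 3 gives

$$\|\xi(\omega)-\xi(\omega^{0,r})\|_{L^2}\le\sum_{j>r}\|V_{0,j}\|_{L^2}\le Ce^{-cm}.$$

The same bound holds for $\omega'$ and $\omega''$, whose truncations coincide on $\mathcal E$. On $\mathcal E^c$, use the Cauchy–Schwarz inequality and $\mathbb E\|x_0\|^4\le C$. Thus $\mathbb E\|\xi(\omega'')-\xi(\omega')\|^2\le Ce^{-cm}$, which proves (i). □

Some comments are in order. The choice $I=[1-t,0]$ gives the filter at horizon $t$, with constants independent of $t$. Other choices cover prediction, smoothing and missing data.

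The second example of the introduction satisfies (A1–2), and each of its finite windows has a nonsingular Jacobian. So (A3) cannot be replaced by nondegeneracy on each finite window. The first example satisfies (A1–3). So the conclusion cannot be strengthened to forgetting of an arbitrary initial distribution.

### 4.3 Accuracy of the filters, and estimation

Assume that $\|k_x-k_{x'}\|_H\le C\|x-x'\|^\alpha$ for some $0<\alpha\le1$. For Algorithm 1 we also need:

**(A4)** For some $\delta_0>0$, $F$ and $h$ are holomorphic, with bounded first derivatives, on the complex $\delta_0$-neighborhoods of $E\times\mathbb R^p$ and $E$. The functions in the unit ball of $H$ extend to uniformly bounded holomorphic functions on the latter neighborhood.

Let $B$ be a bounded linear map from the state space into a Hilbert space. The Laplace kernel $e^{-\|B(x-x')\|}$, of the type proposed by Connault (2018) for distribution-valued states, satisfies the Hölder condition. The Gauss kernel $e^{-\|B(x-x')\|^2}$ satisfies both the Hölder condition and the last part of (A4).

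**Theorem 2: Time-uniform polynomial error bounds**

*Assume (A1–4) for Algorithm 1, or (A1–3) for Algorithm 2. Take $m=\lceil c_1\log n\rceil$, $L=C_1m$ and $\sigma=e^{-m}$, with $C_1$ large enough and then $c_1>0$ small enough. Let $\ell_T=\log q_T(y_{1:T})$. There are $C,c>0$ such that for all $n\ge2$, $T\ge1$ and $0<\delta\le1$:*

$$\sup_{t\ge1}\mathbb E\|\hat\mu_t-\mu_t\|_H\le Cn^{-c},\qquad\mathbb P\big(|\hat\ell_T-\ell_T|\le\delta\big)\ge1-CT^2n^{-c}/\delta.$$

Finally, let $F$ and $h$ depend on a parameter $\theta$ in an open Euclidean ball.

**(A5)** (A1–3) hold uniformly in $\theta$. The maps $F(x,e,\theta)$ and $h(x,\theta)$ are infinitely differentiable. They and each of their derivatives are bounded by a polynomial in $\|x\|+|e|$, uniformly in $\theta$.

**Theorem 3: Local asymptotic normality and efficient estimation**

*Assume (A5) and let the data be generated under $\theta_0$. There are a matrix $\mathcal I$ and statistics $\Delta_T\Rightarrow\mathcal N(0,\mathcal I)$ such that, for every bounded sequence $\vartheta_T$,*

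$$\ell_T(\theta_0+\vartheta_T/\sqrt T)-\ell_T(\theta_0)=\vartheta_T^\top\Delta_T-\tfrac12\vartheta_T^\top\mathcal I\vartheta_T+o_P(1).$$

*If $\mathcal I$ is nonsingular and a $\sqrt T$-consistent estimator is available, then a number of simulations polynomial in $T$ yields an estimator with $\sqrt T(\hat\theta-\theta_0)=\mathcal I^{-1}\Delta_T+o_P(1)$.*

## 5 Example: a latent demand curve with anticipated cost shocks

Consider a continuum variant of the market in Connault (2018). Buyers have types $a\in[0,1]$. The mean log bid of type $a$ follows

$$\beta_t(a)=\varrho(a)\beta_{t-1}(a)+\chi y_{t-1}+\varepsilon^1_t,$$

where $y_t$ is the log price, $\varrho$ is continuous and nonconstant, and $\|\varrho\|_\infty+|\chi|<1$. Individual log bids are normally distributed around this mean with unit variance. Sellers have a linear supply curve with intercept $s_t=\varepsilon^2_t+\psi\varepsilon^2_{t-1}$, where $|\psi|\ne1$. When $|\psi|>1$, most of a cost change is known one period ahead. With $\Phi$ the normal distribution function, the market clears at

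$$y_t=s_t+\int_0^1\Phi(\beta_t(a)-y_t)\,da.$$

Only the price is observed. The state $(\beta_t,s_t,\varepsilon^2_t)\in C[0,1]\times\mathbb R^2$ is infinite-dimensional, because the powers of $\varrho$ are linearly independent. There is no measurement density.

The implicit function theorem gives (A1) and the conditions on $F$ and $h$ in (A4). Linearizing gives

$$\delta s_t=(1+n_t)\,\delta y_t-n_t\,\overline{\delta\beta}_t,$$

where $0<n_t<1$ and $\overline{\delta\beta}_t$ is a weighted average of $\delta\beta_t$. Hence $|\delta y_t|\le|\delta s_t|+\|\delta\beta_t\|_\infty$, and (A2) follows from $\|\varrho\|_\infty+|\chi|<1$.

To check (A3), prescribe a square-summable $\delta y$ and take $\delta\varepsilon^1=0$. Then $\|\overline{\delta\beta}\|_{\ell^2}\le\|\delta y\|_{\ell^2}$, so the required $\delta s$ has norm at most $3\|\delta y\|_{\ell^2}$. It is produced by cost shocks of norm at most $\|\delta s\|_{\ell^2}/\big||\psi|-1\big|$. Theorems 1 and 2 therefore apply on both sides of $|\psi|=1$.

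## 6 Proofs

### 6.1 Proofs for section 4.1

*Proof of Lemma 1.* We use two elementary rules. A product of localized arrays that share a date is localized. Summing a localized array over one of its two or more dates leaves a localized array.

Let $\partial$ be a partial derivative of order at most three in the shocks. By the chain rule,

$$\partial X_t=D_xF(X_{t-1},\varepsilon_t)\,\partial X_{t-1}+r_t.$$

Here $r_t$ is a finite sum of derivatives of $F$ applied to derivatives of $\varepsilon_t$ and lower-order derivatives of $X_{t-1}$. By (A1) and induction on the order, $r_t$ is localized in $t$ and the dates of $\partial$. Also $\partial X_t=0$ before the first of these dates. By (A2), $\|\partial X_t\|\le C\sum_{t'\le t}\rho^{t-t'}\|r_{t'}\|$, which is localized. The chain rule gives the same for $Y_t$.

In the rows $\Lambda$ of the full Jacobian, the columns after $S$ vanish. The columns before $S$ have squared Hilbert–Schmidt norm at most $Ce^{-cr_0}$. By (A3), $\Gamma=JJ^\top\ge\kappa/2$ for large $r_0$.

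The matrix $\Gamma$ is localized. By the Schur test, there is $a>0$ such that the two matrices $(e^{\pm a(t-t')}\Gamma_{tt'})$ are within $\kappa/4$ of $\Gamma$ in operator norm. Their inverses then have norm at most $4/\kappa$, which gives $|(\Gamma^{-1})_{tt'}|\le(4/\kappa)e^{-a|t-t'|}$. The identity $\partial\Gamma^{-1}=-\Gamma^{-1}(\partial\Gamma)\Gamma^{-1}$ for first-order derivatives and the two rules finish the proof. □

*Proof of Lemma 2.* The vector field is bounded and Lipschitz in the finitely many moving coordinates. Its flow is therefore global, and $R_\tau(\cdot,-w)$ is the inverse of $R_\tau(\cdot,w)$. Along the flow, $Y_\Lambda$ has derivative $JQw=w$. Together with localization of $Q$, this proves (i).

Along the flow, $\frac12|z_S|^2$ has derivative $z_S^\top Qw$. By Liouville's formula, the log-determinant of the flow has derivative $\operatorname{div}(Qw)$. The change of variables formula gives $\pi_\tau$. Since $R_\tau(\cdot,w)$ sends $\pi_\tau\gamma$ to $\gamma$,

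$$\int|\partial_\tau\pi_\tau|\,d\gamma=\mathbb E\Big|\sum_tw_t^\top b_t(\varepsilon)\Big|\le C|w|_1.$$

Integrating over $\tau$ proves (ii).

For (iii), take $w$ in the unit cube. Both $|R_1(z,w)-z|^2$ and $|\log\det D_{z_S}R_1|$ are at most $C|\Lambda|$. Therefore

$$\mathcal N_1(z_S)\le C^{|\Lambda|}\,\mathcal N_{\sqrt2}(R_1(z,w)_S)\det D_{z_S}R_1.$$

By (i), for every Borel set $A$, $\mathbb P(y_\Lambda\in A)\le C^{|\Lambda|}\tilde{\mathbb P}(y_\Lambda\in A+w)$, where the shocks in $S$ have variance two under $\tilde{\mathbb P}$. Integrating over $w$ bounds this by $C^{|\Lambda|}$ times the volume of $A$. □

*Proof of Lemma 3.* By Lemma 2, $(z,\eta)$ has density $\mathcal N_1(\eta)\pi_1(z,\eta)$. Substituting $\eta=y_\Lambda-Y_\Lambda(z)$ proves (i).

The functions $u_t$ and $\xi$ depend continuously on finitely many coordinates of $\omega$ and on the state $X_s(z)$ at one earlier date $s$. That state converges under truncation, which gives the limits in (ii).

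For the bounds, compare the two finitely supported configurations $\omega^{t,r}$ and $\omega^{t,r-1}$. Denote their noises by $\eta,\tilde\eta$ and their flows by $z(\tau),\tilde z(\tau)$. Put

$$M=1+\max_{|s-t|\le r}|\omega_s|,\qquad\|v\|_{(t)}=\sup_se^{-a|s-t|}|v_s|,$$

with $a>0$ small relative to the localization rates. The noises and flows are bounded by $CM$ in the norm $\|\cdot\|_\infty$. The configurations differ only at distance $r$ from $t$, so

$$\|z(0)-\tilde z(0)\|_{(t)}+\|\eta-\tilde\eta\|_{(t)}\le CMe^{-ar}.$$

Lemma 1 and the mean value theorem give

$$\|Q(z)\eta-Q(\tilde z)\tilde\eta\|_{(t)}\le C\|\eta-\tilde\eta\|_{(t)}+CM\|z-\tilde z\|_{(t)}.$$

By Gronwall's inequality, $\sup_\tau\|z(\tau)-\tilde z(\tau)\|_{(t)}\le Ce^{CM-ar}$. Along these flows, Lemma 1 also gives

$$|b_t|\le CM,\qquad|b_t(z)-b_t(\tilde z)|\le CM\|z-\tilde z\|_{(t)},\qquad\|X_t(z)-X_t(\tilde z)\|\le C\|z-\tilde z\|_{(t)}.$$

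Both differences in (ii) are thus at most $Ce^{CM-ar}$. Bounding the maximum by a sum proves (ii).

By Lemma 2(i) and the Lipschitz bound on $X_s$, $|\omega_s|\le C+C\sum_{s'}e^{-c|s-s'|}\zeta_{s'}$. Jensen's inequality turns this into

$$e^{C|\omega_s|}\le C'\sum_{s'}e^{-c|s-s'|}e^{C'\zeta_{s'}}.$$

For $|s-t|\le r$ and $c'\le c$, we have $e^{-c|s-s'|}\le e^{c'r}e^{-c'|t-s'|}$. Take $c'$ small and sum over $s$ to obtain (iii). □

### 6.2 Proof of Lemma 4

The two copies are dependent, but each has the unconditional law. We first make all estimates on the shocks one copy at a time.

Given $(\omega,\omega')$, create in each copy independent *marks* $(t,r,s)$, present with probabilities $1-e^{-\nu_{t,r,s}}$. A bond is open with probability at most $1-e^{-2V_{t,r}}$. By Lemma 3(iii), we can couple bonds and marks so that every open bond $(t,r)$ carries a mark $(t,r,s)$ for some $s$.

Say that this mark has *reach* $r+|t-s|$ and *covers* all dates within that distance of $s$. It covers its bond. Thus a date covered by no mark of either copy is a common cut.

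Consider one copy, and let $\lambda_s$ be the largest reach of a mark with last index $s$, or zero if there is none. The $\zeta_s$ are independent with Gaussian tails. Hence the $\lambda_s$ are independent, and

$$\mathbb P(\lambda_s\ge l)\le\sum_{r+|t-s|\ge l}\mathbb E\,\nu_{t,r,s}\le Ce^{-cl},\qquad l\ge1.$$

Let $D$ be the given interval. The number of its dates covered by marks of reach greater than $l_0$ is at most

$$3\sum_{s\in D}\lambda_s1\{\lambda_s>l_0\}+2\sup_{s\notin D}\big(\lambda_s+1-\operatorname{dist}(s,D)\big)^+.$$

The supremum has an exponential tail, by a union bound. For small fixed $a>0$, $\mathbb E\exp(a\lambda_s1\{\lambda_s>l_0\})\to1$ uniformly in $s$ as $l_0\to\infty$. By Chernoff's bound we can fix $l_0$ so that the display is at most $N/8$, except with probability $Ce^{-cN}$.

In the same way, we can fix $K$ so that at most $N/8$ dates of $D$ lie within $l_0$ of some $s$ with $\zeta_s>K$, except with probability $Ce^{-cN}$.

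Now take a union bound over the two copies. Except with probability $Ce^{-cN}$, at least $N/2$ dates avoid both defects in both copies. Among them, select at least $N/(4l_0+2)$ dates that are more than $2l_0$ apart.

Condition on $\omega$, $\omega'$ and all marks of reach greater than $l_0$. The remaining marks that could cover distinct selected dates form disjoint families, which are independent. In each family the $\nu_{t,r,s}$ sum to at most $C(2l_0+1)e^{CK}$. So the selected dates are uncovered independently, each with probability at least some constant $p_0>0$. They are all covered with probability at most $(1-p_0)^{N/(4l_0+2)}$. □

### 6.3 Proof of Theorem 2

Put $\phi(x)=(1,k_x)\in\mathbb R\oplus H$, and

$$G_j(v)=q_j(v)\,\mathbb E[\phi(x_j)|y_{1:j}=v],\qquad\hat G_j=(\hat q_j,\hat g_j).$$

The density $q_j$ exists by Lemma 2(iii).

**Lemma 5: Accuracy on one window**

*For both algorithms and all $1\le j\le m$,*

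$$\mathbb E\min\left(1,\frac{\|\hat G_j(y_{1:j})-G_j(y_{1:j})\|}{q_j(y_{1:j})}\right)\le Ce^{-cm}.$$

*Proof.* We have $|y_{1:j}|_1\le Cm+\sum_sa_s|\varepsilon_s|$ with $0\le a_s\le C$ and $\sum a_s\le Cm$. Thus $\mathbb E\exp|y_{1:j}|_1\le C^m$. So $y_{1:j}$ lies in an $\ell^1$ ball $\mathcal K$ of radius $Cm$, except with probability $e^{-m}$, and $\mathcal K$ has volume at most $C^m$. The simulation draws are independent of the data. The expectation in the lemma is therefore at most

$$e^{-m}+\int_{\mathcal K}\mathbb E\|\hat G_j(v)-G_j(v)\|\,dv. \tag{4}$$

*Algorithm 1.* Let $z\in\Omega$, and let $w$ be a finitely supported complex sequence with $\|w\|_\infty$ small. By (A4) and Cauchy's estimates, $e_t=X_t(z+w)-X_t(z)$ satisfies

$$e_t=D_xF(X_{t-1}(z),z_t)\,e_{t-1}+O(\|w\|_\infty+\|e_{t-1}\|^2).$$

By (A2) and induction on $t$, $\|e_t\|\le C\|w\|_\infty$. So $X_t$ and $Y_t$ are holomorphic in a strip of fixed width. Cauchy's estimates then give

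$$Y_t(z+w)=Y_t(z)+\sum_sJ_{ts}(z)w_s+O(\|w\|_\infty^2). \tag{5}$$

Take $\Lambda=[1,j]$ and $\lambda\in\mathbb R^{jd}$. Let $g$ be the constant $1$ or an element of the unit ball of $H$. In the integral $\mathbb E[g(x_j)e^{i\lambda^\top y_{1:j}}]$, fix the shocks outside $S$ and deform the contour to

$$z_S+i\delta\,Q(z)\operatorname{sign}(\lambda),$$

for a small fixed $\delta>0$. The deformation is bounded with bounded derivative, and the integrand is holomorphic with Gaussian decay. By Stokes' theorem the integral is unchanged.

The Jacobian of the deformation and the increase in the modulus of the Gaussian density are each at most $C^m$. By (5), each coordinate of $\operatorname{Im}Y_\Lambda$ is within $C\delta^2\le\delta/2$ of $\delta\operatorname{sign}(\lambda)$. Hence

$$\big\|\mathbb E[\phi(x_j)e^{i\lambda^\top y_{1:j}}]\big\|\le C^me^{-\delta|\lambda|_1/2}.$$

Fourier inversion now applies to $G_j$. By construction, $\mathbb E\hat G_j(v)$ is the inversion integral restricted to $|\lambda|_1\le L$. The bias is thus at most $C^me^{-\delta L/4}(8/\delta)^{jd}$. Also, $\hat G_j(v)$ is an average of $n$ independent terms of norm at most $\sqrt2e^L$. So (4) is at most

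$$e^{-m}+C^m\big(e^{-\delta L/4}+e^Ln^{-1/2}\big).$$

Here $C$ and $\delta$ do not depend on $C_1$ or $c_1$. The bound is $O(e^{-m})$ for $C_1$ large and then $c_1$ small.

*Algorithm 2.* Fix $v$ and define

$$P_s(x)=\mathbb E\Big[\phi(x_j)\prod_{l=s}^j\mathcal N_\sigma(v_l-y_l)\,\Big|\,x_s=x\Big].$$

Every particle is of the form $X_s(z)$ for some $z\in\Omega$. At such a point, bound each of the first $r_0+1$ Gaussian factors by $\sigma^{-d}$. Bound the expectation of the others, if any, by Lemma 2(iii) with $\Lambda=[s+r_0+1,j]$. Since $\sigma=e^{-m}$, this gives $\|P_s\|\le K:=C^m$. The same bound holds with $\phi$ replaced by $1$ and $j$ by any smaller horizon.

Let $x^i_s$ be the particles at step $s$. Let $Z_s$ be the product of the first $s$ mean weights, with $Z_0=1$. The sequence $Z_{s-1}n^{-1}\sum_iP_s(x^i_s)$ is a martingale that ends at $\hat G_j(v)$ and has mean $(G_j*\mathcal N_\sigma)(v)$. At each step the particles are conditionally independent, so

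$$\mathbb E\|\hat G_j(v)-(G_j*\mathcal N_\sigma)(v)\|^2\le\frac{K^2}n\sum_{s\le j}\mathbb EZ_{s-1}^2.$$

The same argument with $\phi$ replaced by $1$ gives $\mathbb EZ_l^2\le K^2+(K^2/n)\sum_{s\le l}\mathbb EZ_{s-1}^2$. By induction, $\mathbb EZ_l^2\le2K^2$ once $n\ge2mK^2$. The sampling error therefore contributes at most $C^mn^{-1/2}$ to (4), which is $O(e^{-m})$ for $c_1$ small.

It remains to bound the bias. Take $\Lambda=[1,j]$. By Lemma 2(i),

$$G_j(v-w)\,dv=\mathbb E\big[\phi(X_j(\varepsilon));\,Y_\Lambda(R_1(\varepsilon,w))\in dv\big].$$

Replacing $X_j(\varepsilon)$ by $X_j(R_1(\varepsilon,w))$ changes this vector measure by at most $C\|w\|_\infty^\alpha$ in total variation. Replacing the law of $R_1(\varepsilon,w)$ by $\gamma$ then changes it by at most $C|w|_1$, by Lemma 2(ii), and yields $G_j(v)\,dv$. Averaging over $w\sim\mathcal N_\sigma$ gives

$$\int\|G_j*\mathcal N_\sigma-G_j\|\,dv\le Cm\sigma^\alpha\le Ce^{-cm}.\qquad\square$$

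*Proof of Theorem 2.* Let $j=\min(t,m)$, $v=y_{t-j+1:t}$ and $\mu_t^m=q(dx_t|y_{t-j+1:t})$. The Hölder condition gives $\|\mu-\mu'\|_H\le CW_2(\mu,\mu')^\alpha$. By Theorem 1(i), $\mathbb E\|\mu_t-\mu_t^m\|_H\le Ce^{-cm}$.

Both $\hat\mu_t$ and $\mu_t^m$ lie in the unit ball of $H$. When $\hat q_j(v)\ge q_j(v)/2$, $\hat\mu_t$ is the projection of $\hat g_j(v)/\hat q_j(v)$ on that ball. Hence, in all cases,

$$\|\hat\mu_t-\mu_t^m\|_H\le C\min\big(1,\|\hat G_j(v)-G_j(v)\|/q_j(v)\big).$$

Lemma 5 and $m\ge c_1\log n$ prove the first bound.

The $t$-th term of $\hat\ell_T$ differs from $\log q(y_t|y_{1:t-1})$ by the logarithms of three ratios:

$$\frac{\hat q_j}{q_j},\qquad\frac{\hat q_{j-1}}{q_{j-1}},\qquad\frac{q(y_t|y_{t-j+1:t-1})}{q(y_t|y_{1:t-1})}.$$

Each such ratio $r$ satisfies $\mathbb E\min(1,|r-1|)\le Cn^{-c}$, by Lemma 5 or Theorem 1(ii). By Markov's inequality, all $3T$ ratios are within $\delta/(6T)$ of one, except with probability $CT^2n^{-c}/\delta$. On that event $\hat\ell_T$ is well defined and $|\hat\ell_T-\ell_T|\le\delta$. □

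Exact stationary draws are not essential to either algorithm. They enter only through the mean of $\hat G_j(v)$, which is the expectation of a function of the simulated path with Hölder constant at most $e^{Cm^2}$. By (A2), a burn-in of $m^3$ periods from the steady state suffices.

### 6.4 Proof of Theorem 3

Write $\theta=\theta_0+\delta\vartheta$, with $\vartheta$ bounded and $\delta>0$ small. Expectations are under $\theta_0$ unless indicated otherwise.

*Step 1: smoothness.* The variables $N_t=\sup_s|\varepsilon_s|/(1+|t-s|)$ have all moments, and $N_{t-i}\le(1+i)N_t$. Start (1) from a fixed state at a remote date. Use the induction of Lemma 1, with (A5) in place of (A1). It bounds the state at date $t$, and each of its partial derivatives in $\theta$ and the shocks, by a polynomial in $N_t$, uniformly in the starting date.

These approximations converge to $X_t$ locally uniformly in $\theta$ and in any finite set of shocks. By interpolation their derivatives converge too. So $X_t$ and $Y_t$ are smooth and obey the same bounds.

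*Step 2: one window.* Take $\Lambda=[1,j]$ and $A=Q\,\partial_\delta Y_\Lambda$. For a smooth compactly supported $g$, $\partial_\delta[g(Y_\Lambda)]=A^\top\nabla_{\varepsilon_S}[g(Y_\Lambda)]$. Gaussian integration by parts gives $\partial_\delta^i\,\mathbb E\,g(Y_\Lambda)=\mathbb E[M_ig(Y_\Lambda)]$, where

$$M_0=1,\qquad M_{i+1}=\partial_\delta M_i+M_iA^\top\varepsilon_S-\operatorname{div}(M_iA).$$

By Step 1 and $JJ^\top\ge\kappa/2$, every fixed moment of $M_1,M_2,M_3$ is at most $Cj^C$. Let $S_j$ and $B_j$ be the conditional expectations of $M_1$ and $M_2$ given $y_{1:j}$, at $\theta_0$. Taylor's formula yields

$$\frac{q_{j,\theta}}{q_{j,\theta_0}}=1+\delta S_j+\tfrac12\delta^2B_j+r,\qquad\mathbb E|r|\le C\delta^3j^C.$$

We also have $\|q_{j,\theta}-q_{j,\theta_0}\|_{L^1}\le C\delta j^C$, $\mathbb EB_j=0$ and $\mathbb E[S_j|y_{1:j-1}]=S_{j-1}$.

The three terms after $1$ are each at most $1/6$ in absolute value, except with probability $C\delta^3j^C$. Expand the logarithm on that event and subtract the expansion for length $j-1$. This gives

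$$\log\frac{q_\theta(y_t|y_{t-j+1:t-1})}{q_{\theta_0}(y_t|y_{t-j+1:t-1})}=\delta s_{j,t}+\tfrac12\delta^2a_{j,t}+r_{j,t}, \tag{6}$$

with $\mathbb E\min(1,|r_{j,t}|)\le C\delta^3j^C$. Here $s_{j,t}$ and $a_{j,t}$ are shifts of $S_j-S_{j-1}$ and $(B_j-S_j^2)-(B_{j-1}-S_{j-1}^2)$. Their moments are polynomial in $j$, and

$$\mathbb E[s_{j,t}|y_{t-j+1:t-1}]=0,\qquad\mathbb Ea_{j,t}=-\mathbb Es_{j,t}^2.$$

*Step 3: convergence of the scores.* Let $\varrho_\theta$ be the ratio of the conditional densities of $y_t$ given $j-1$ lags and given $j$ lags. By Theorem 1(ii), $\mathbb E_\theta|\varrho_\theta-1|\le Ce^{-c_0j}$ uniformly in $\theta$.

Take $\delta=e^{-c_0j/3}$. By Markov's inequality and the $L^1$ bound in Step 2, both $|\log\varrho_{\theta_0}|$ and $|\log\varrho_\theta|$ are at most $\delta^2$, except with probability $C\delta j^C$ under $\theta_0$. Subtracting (6) for $j$ from (6) for $j+1$ shows that $|s_{j+1,t}-s_{j,t}|\le C\sqrt\delta$, except with probability $C\sqrt\delta\,j^C$. The fourth moments then give $\|s_{j+1,t}-s_{j,t}\|_{L^2}\le Ce^{-cj}$.

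So $s_{j,t}$ converges exponentially fast in $L^2$. Its limit is linear in $\vartheta$, say $\vartheta^\top\dot s_t$, and $\dot s_t$ is a stationary ergodic martingale difference sequence. Put $\mathcal I=\mathbb E\,\dot s_t\dot s_t^\top$ and $\Delta_T=T^{-1/2}\sum_{t\le T}\dot s_t$. The martingale central limit theorem gives $\Delta_T\Rightarrow\mathcal N(0,\mathcal I)$.

*Step 4: the full sample.* Take $m=\lceil C_2\log T\rceil$ with $C_2$ large, $\delta=T^{-1/2}$ and $\vartheta=\vartheta_T$. Let $\tilde q_\theta$ be the product over $t\le T$ of the conditional densities in (6), with $j=\min(t,m)$. By Theorem 1(ii) and a union bound, $\tilde q_\theta/q_{T,\theta}\to1$ in probability under $\theta$, uniformly in $\theta$. Both are densities, so $\|\tilde q_\theta-q_{T,\theta}\|_{L^1}\to0$.

Sum (6) over $t$. The remainders and the first $m$ terms are $o_P(1)$. The linear terms sum to $\vartheta_T^\top\Delta_T+o_P(1)$ by Step 3.

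For the quadratic terms, fix $1\le l\le t$. Theorem 1(ii) shows that adding $y_{\le0}$ to $y_{l:t-1}$ changes the conditional law of $y_t$ by at most $Ce^{-ct}$ in mean total variation. Summing over $t\ge l$ shows that $y$ is absolutely regular with coefficients at most $Ce^{-cl}$. By the covariance inequality for mixing sequences, $T^{-1}\sum_ta_{m,t}$ has variance at most $Cm^C/T$. Its mean is $-\vartheta_T^\top\mathcal I\vartheta_T+o(1)$.

This proves the stated expansion for $\log(\tilde q_\theta/\tilde q_{\theta_0})$. In particular, that likelihood ratio is bounded away from zero and infinity in probability. The $L^1$ approximation shows that $q_{T,\theta}/q_{T,\theta_0}$ differs from it by $o_P(1)$. The expansion therefore holds for $\ell_T$.

*Step 5: estimation.* Round the preliminary estimator to a grid of mesh $T^{-1/2}$. Evaluate $\hat\ell_T$ with Algorithm 2 at a fixed set of neighboring grid points that determines a quadratic polynomial. Let $\hat\theta$ maximize the interpolating quadratic. This is Le Cam's one-step construction (Le Cam and Yang, 2000).

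With probability arbitrarily close to one, the evaluation points belong to a deterministic set of bounded cardinality within $O(T^{-1/2})$ of $\theta_0$. Take $n$ to be a large power of $T$. At each such point, Theorem 2 gives $\hat\ell_T-\ell_T=o_P(1)$ under the law indexed by that point. The expansion implies mutual contiguity, so the same holds under $\theta_0$.

In the local coordinate $\vartheta$, the interpolating quadratic is therefore $\vartheta^\top\Delta_T-\frac12\vartheta^\top\mathcal I\vartheta$, up to a constant and $o_P(1)$ errors in its coefficients. Its maximizer is $\mathcal I^{-1}\Delta_T+o_P(1)$. □
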